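# Quantum Boosting of Domain Partitions without Rating Every Cell

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain-partitioning weak learner splits the domain into $C$ cells, and a booster such as RealBoost attaches a confidence to each cell. Bera, Bhatia, Chani and Chatterjee gave a quantum version, QRealBoost, whose query complexity is linear in $C$. A test point, however, lies in just one cell of each partition. We ask whether a quantum booster can classify it without rating all the other cells.

It can, but only at a superpolynomial price in the inverse edge $1/\gamma$. We give a booster that predicts with error $\varepsilon$ using $\sqrt C\,(1/\varepsilon)^{O(1/\gamma^2)}$ queries to the training set, where classical algorithms need $\Omega(C)$. We then prove two lower bounds for all quantum algorithms. No bound of the form $f(\varepsilon)\,C^{\alpha}\,\mathrm{poly}(1/\gamma)$ holds with $\alpha<1$. At error $1/3$ and for large $C$, any algorithm needs $\sqrt C\,2^{\Omega(\gamma^{-1/3})}$ queries.

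Weak prediction takes only $\sqrt C\,\mathrm{poly}(1/\gamma)$ queries, so these results separate weak from strong quantum prediction almost quadratically.

## 1 Introduction

Boosting combines rules that barely beat a coin toss into an accurate classifier [2]. In the confidence-rated form of Schapire and Singer [3], a weak rule is a partition of the domain, such as the leaves of a tree or the values of a categorical feature. The booster decides how strongly each cell votes for each label.

When there are many cells, filling in these tables is expensive, and almost none of their entries appear in the vote on a given test point. A classical algorithm cannot exploit this: with $C$ equally likely cells, it reads about $C$ examples before meeting one in the test point's cell. Quantum search finds one in about $\sqrt C$ queries. We study whether this saving survives boosting, in which each confidence depends on those of earlier rounds.

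### 1.1 Related Work

Bera et al. [1] introduced QRealBoost, which estimates the weight of each label in each cell. They suggested that the resulting factor $C$ might be reduced exponentially. They also raised the possibility that quantum boosting must depend on $\gamma$ more severely than classical boosting. We show that the factor can be reduced quadratically and no further, and that any polynomial reduction forces a superpolynomial dependence on $1/\gamma$.

The quantum boosters for binary hypotheses [4, 5, 6] assume that the weak learner returns a classifier that is cheap to evaluate. For partitions, this moves the cost of labelling the cells into the weak learner. Any quantum learner that outputs an accurate classical hypothesis needs a number of queries linear in the VC-dimension [7, 8], and hence linear in $C$. Those lower bounds rest on recovering many labels and do not apply to a single prediction. The sublinear algorithms for linear classifiers in [9] are polynomial in the inverse Euclidean margin, which here can be of order $\sqrt C/\gamma$.

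| Algorithm or bound | Queries at constant error | Remarks |
|---|---|---|
| QRealBoost [1] | $\tilde O(C\sqrt{d_{\mathcal H}}\,Q/\gamma^9)$ | rates every cell |
| Classical prediction (Section 2.2) | $C\,\mathrm{poly}(1/\gamma)$ | $\Omega(C)$ is necessary |
| Outputting a hypothesis [7, 8] | $\Omega(C)$ | quantum lower bound |
| QLocalBoost (this work) | $\sqrt C\,2^{O(1/\gamma^2)}$ | per test point |
| Lower bound (this work) | $C^{1-\eta}$ | at $\gamma=C^{-\eta}$, any $\eta>0$ |
| Lower bound (this work) | $\sqrt C\,2^{\Omega(\gamma^{-1/3})}$ | for large $C$ |

*Table 1. Here $d_{\mathcal H}$ and $Q$ are the weak learner's VC-dimension and sample complexity. The first row counts hypothesis queries, and the others count training-set queries.*

The prediction model is that of Haussler, Littlestone and Warmuth [10]. The closest classical question is the local learning of Backurs, Blum and Gupta [11], who predict single values of Lipschitz functions from few labels. Karbasi and Larsen [12] prove an exponential trade-off for a different resource, the parallel depth of boosting. We know of no earlier bounds of the kind below.

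### 1.2 Our work

Algorithm 1 stores no confidences. For a set $A$ of training examples, $\mathrm{Sample}_t(A)$ draws from the round-$t$ distribution conditioned on $A$. We write $h[x]$ for the set of training examples in the same cell of the partition $h$ as $x$.

> **Algorithm 1: QLocalBoost**
>
> **Sampling.** $\mathrm{Sample}_1(A)$ finds a uniformly random member of $A$ by quantum search. $\mathrm{Sample}_{t+1}(A)$ repeats the following trial until it returns.
> 1. Draw $(x,y)$ with $\mathrm{Sample}_t(A)$.
> 2. Call $\mathrm{Sample}_t(h_t[x])$ a $\mathrm{Poisson}(1)$ number of times.
> 3. If none of the examples from step 2 has label $y$, return $(x,y)$.
>
> **Training on $S$.** Let $T=\lceil\frac{3}{2\gamma^2}\ln\frac8\varepsilon\rceil$. For $t=1,\dots,T$:
> 1. For each candidate partition $h$, estimate $\mathbb E[yy']$ to within $\gamma^2$, where $(x,y)\leftarrow\mathrm{Sample}_t(S)$ and $(x',y')\leftarrow\mathrm{Sample}_t(h[x])$.
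> 2. Let $h_t$ be the candidate with the largest estimate.
>
> **Prediction at $x$.** For each $t\le T$, call $\mathrm{Sample}_t(h_t[x])$ $T$ times. Output the majority of the $T^2$ labels.

Let $q_\varepsilon(C,\gamma)$ be the quantum query complexity of predicting with error $\varepsilon$ from $C$-cell partitions with edge $\gamma$ (Definition 5). Our results are as follows.

**Theorem 1 (Complexity of QLocalBoost).** *Let $\varepsilon\le1/3$. On every distribution that is $\gamma$-weakly learnable by a pool of $m$ partitions with at most $C$ cells each, QLocalBoost achieves error $\varepsilon$ with $\sqrt C\,m\log(2m)\,(1/\varepsilon)^{O(1/\gamma^2)}$ queries. In particular,*
$$q_\varepsilon(C,\gamma)\le\sqrt C\,(1/\varepsilon)^{O(1/\gamma^2)}.$$
*If partitions of edge $\gamma$ are instead supplied, with probability $2/3$, by a weak learner that uses $Q\ge1$ random examples, then $Q$ replaces $m\log(2m)$.*

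**Theorem 2 (Polynomial boosters are nearly linear in $C$).** *For every $\eta\in(0,1)$ there is an $\varepsilon>0$ such that, for all sufficiently large $C$,*
$$q_\varepsilon(C,C^{-\eta})\ge C^{1-\eta}.$$
*Hence $q_\varepsilon(C,\gamma)\le f(\varepsilon)\,C^\alpha\,\mathrm{poly}(1/\gamma)$ fails for every $\alpha<1$, every function $f$ and every fixed polynomial.*

**Theorem 3 (The price of the square root).** *For every $\alpha<3/5$ there is a $c>0$ such that, whenever $C$ and $1/\gamma$ are sufficiently large,*
$$q_{1/3}(C,\gamma)\ge\min\Big\{\sqrt C\;2^{c\gamma^{-1/3}},\ C^\alpha\Big\}.$$

The optimal exponent of $C$ is therefore $1/2$ if the dependence on $\gamma$ is unrestricted, and $1$ if it must be polynomial. For small $\gamma$ and $C$ large in terms of $\gamma$, we have $q_{1/3}(C,\gamma)=\sqrt C\,\exp(\gamma^{-\Theta(1)})$.

**Corollary 4 (Weak versus strong prediction).** *Error $1/2-\gamma^4$ is always achievable with $O(\sqrt C/\gamma^4)$ queries. Thus at $\gamma=C^{-\eta}$, weak prediction takes $O(C^{1/2+4\eta})$ queries, while some constant error requires $C^{1-\eta}$.*

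### 1.3 Techniques

- **Sampling in place of estimation.** We damp the RealBoost confidence so that reweighting becomes an exact rejection step with a constant expected number of recursive calls. This combines recursive filtering [2], the local unrolling of an iterative algorithm [13], and the Poisson coin of exact simulation [14].

- **Hiding a label in a table.** We plant random cell signs in a sparse random constraint system and combine limited independence with expansion, as in [15, 16]. Limited independence cannot hold throughout, because weak learnability forces some cells to be visibly biased. Our main device is to arrange the cells in levels, so that information about one level requires information about several cells of the level below.

- **Keeping a margin.** The levels must still yield a vote that is correct on every example. We give two constructions by moment matching. Dagan and Feldman [17] used moment matching against non-interactive margin learners, and our interpolation nodes are a sparser version of Špalek's [18].

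- **Paying for search.** Mixing $R$ independent tables multiplies the cost by $\sqrt R$. This uses the search composition theorem of Brassard et al. [19], whose short proof we include.

## 2 Preliminaries

### 2.1 PAC prediction with quantum queries

Let $\mathcal X$ be a finite domain and $D$ an unknown distribution on $\mathcal X\times\{\pm1\}$. A *predictor* fixes a size $M$, as large as it wishes. A training set $S\sim D^M$ and an independent test example $(x,y)\sim D$ are then drawn.

The predictor receives $x$. As in [5, 6], it accesses $S$ through quantum queries $|i,z\rangle\mapsto|i,z\oplus(x_i,y_i)\rangle$. We count only these queries. Its *error* is the overall probability that its output differs from $y$. Its *training error* on a fixed $S$ is defined in the same way, with $(x,y)$ drawn uniformly from $S$.

### 2.2 Boosting with domain partitions

Given a partition $h:\mathcal X\to[C]$ and a distribution on examples, let $W^j_\pm$ be the mass of the examples in cell $j$ with label $\pm1$. The *edge* of $h$ is $\frac12\sum_j|W^j_+-W^j_-|$. It is the advantage over guessing obtained by giving each cell its majority label.

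**Definition 5.** Let $0<\gamma\le1/2$. A distribution $D$ is *$\gamma$-weakly learnable* by a pool $\mathcal H$ of partitions if, under every distribution supported within the support of $D$, some $h\in\mathcal H$ has edge at least $\gamma$.

Let $q_\varepsilon(C,\gamma)$ be the least $q$ with the following property. For every pool of at most $\gamma^{-2}$ partitions with at most $C$ cells each, some $q$-query predictor has error at most $\varepsilon$ on every distribution that is $\gamma$-weakly learnable by that pool.

The pool is small and known to the predictor, so our lower bounds do not rely on good partitions being hidden in a large class.

By the minimax theorem, weak learnability by $m$ partitions makes the labels a halfspace in the $mC$ cell indicators. Thus $O(mC/\varepsilon)$ classical examples suffice [10]. Conversely, take one partition with equally likely, randomly labelled cells. A classical algorithm that reads $q$ examples sees the test cell with probability at most $q/C$, so error $1/3$ requires $q\ge C/3$.

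## 3 Quantum algorithm for local boosting

The claims in this section and the next are proved in Appendix A, which also states the standard tools we use.

### 3.1 Explanation of QLocalBoost

Fix a training set $S$ of examples from the support of $D$, and let $D^1$ be uniform on its $M$ entries. Let $W^{j,t}_\pm$ be the cell masses of $h_t$ under $D^t$, and put $W^{j,t}=W^{j,t}_++W^{j,t}_-$. For nonempty cells define
$$b_{j,t}=\frac{W^{j,t}_+-W^{j,t}_-}{W^{j,t}},\qquad \beta_{j,t}=\frac{b_{j,t}}2,\qquad D^{t+1}_i=\frac{D^t_i\exp(-y_i\beta_{h_t(x_i),t})}{Z_t},\tag{1}$$
where $Z_t$ normalizes. The mean label $b_{j,t}$ is the hyperbolic tangent of the RealBoost confidence. The algorithm never computes these numbers, yet it follows (1) exactly.

**Claim 6.** *For nonempty $A$, the output of $\mathrm{Sample}_t(A)$ has distribution $D^t$ conditioned on $A$.*

The quantity estimated in training is therefore the mean square of the cell's mean label. We denote it by $\Phi_t(h)$, so that $\Phi_t(h_t)=\sum_jW^{j,t}b_{j,t}^2$. By Cauchy–Schwarz, a partition with edge at least $\gamma$ has $\Phi_t(h)\ge4\gamma^2$.

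### 3.2 Proof of correctness

**Claim 7.** *For fixed $h_1,\dots,h_T$, we have $e^{-1/2}\le Z_t\le1-\Phi_t(h_t)/3$, and the prediction step has training error at most $e^{1/8}\prod_tZ_t$.*

Use $O(\gamma^{-4}\log(mT/\varepsilon))$ pairs for each estimate in training. By Hoeffding's inequality, all estimates are accurate except with probability $\varepsilon/4$. When they are, $\Phi_t(h_t)\ge2\gamma^2$ in every round, and Claim 7 bounds the training error by $e^{1/8}e^{-2\gamma^2T/3}\le\varepsilon/4$. The total training error is at most $\varepsilon/2$.

### 3.3 Complexity Analysis

Let $\mathrm{cost}_t(A)$ be the expected number of queries made by $\mathrm{Sample}_t(A)$. Small cells are expensive to search, but they are rarely requested.

**Claim 8.** *For every partition of the domain into at most $C$ cells,*
$$\sum_AD^t(A)\,\mathrm{cost}_t(A)=O\big((2e)^t\sqrt C\big),$$
*where $A$ ranges over the nonempty sets into which it splits $S$.*

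**Proof of Theorem 1.** Each pair drawn in training has expected cost $O((2e)^T\sqrt C)$. By (1) and $Z_t\le1$, we have $D^1_i\le e^{t/2}D^t_i$. So for a uniformly random training point, each call in the prediction step has expected cost $O((2e^{3/2})^T\sqrt C)$. The expected total is at most $\sqrt C\,m\log(2m)\,2^{O(T)}$, whatever $M$ is.

Stop the algorithm after $q$ queries, where $q$ is $4/\varepsilon$ times this bound. By Markov's inequality the training error is now at most $3\varepsilon/4$.

Given a fresh test example, let $S'$ be $S$ with a uniformly random entry replaced by that example. The error when querying $S'$ equals the expected training error. By Theorem 16, the error when querying $S$ differs from it by at most $2q/\sqrt M$. This is at most $\varepsilon/4$ once $M\ge(8q/\varepsilon)^2$.

With a weak learner, obtain the candidates of round $t$ from $O(\log(T/\varepsilon))$ runs on examples from $\mathrm{Sample}_t(S)$. With suitable constants, the probability that some round lacks a good candidate or has an inaccurate estimate is still at most $\varepsilon/4$. The rest of the proof is unchanged. ∎

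**Proof of Corollary 4.** Choose $h$ uniformly from the pool and output the label returned by $\mathrm{Sample}_1(h[x])$. Since $\Phi_1\ge0$, the training error is at most $\frac12-2\gamma^2/m\le\frac12-2\gamma^4$. The expected cost is $O(\sqrt C)$. Stopping after $O(\sqrt C/\gamma^4)$ queries and passing to a fresh test point, as above, each add at most $\gamma^4/2$ to the error. The lower bound is Theorem 2. ∎

## 4 Lower bounds

### 4.1 Layered distributions

In our hard instances every cell has a hidden sign. A vector $\xi\in\{\pm1\}^m$ records which of an example's $m$ cells have a sign that agrees with its label.

Split the coordinates into levels $1,\dots,L$. For $P\subseteq[m]$, let $P_\ell$ be its part in level $\ell$ and let $\mathrm{top}(P)$ be the highest level it meets. For a distribution $\mu$ of $\xi$, write $\hat\mu(P)=\mathbb E\prod_{i\in P}\xi_i$.

**Definition 9.** Let $k\ge2$ and $g>1$ be real. We call $\mu$ *$(k,g)$-layered with margin $\theta$ and hard mass $\rho$* if the following hold.

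1. There are weights $w_i>0$ with $\sum_iw_i\xi_i\ge\theta\sum_iw_i$ on the support of $\mu$.
2. If $\hat\mu(P)\ne0$ and $\ell=\mathrm{top}(P)\ge2$, then $|P_\ell|+|P_{\ell-1}|/g\ge k$.
3. There is an event $\mathcal E$ of probability at least $\rho$, given which the joint law of the coordinates below level $L$ is invariant under negation.

We construct two families. The first allows large $k$ and $g$, and its loss per level does not depend on $g$. The second needs $k<3$, but loses only a polynomial in the number of levels.

**Claim 10.** *For every integer $k\ge2$ there is a constant $K_0$ with the following property. For every $L$ and every sufficiently large even $B$, there is a $(k,B/k)$-layered distribution with $L$ levels, $m=LB^8$, margin $K_0^{-L}B^{-4}$ and hard mass $K_0^{-L}$.*

**Claim 11.** *For every $k\in(2,3)$ and every $L$, there is a $(k,2/(k-1))$-layered distribution with $L$ levels, $m=5000L^4$, margin $1/(5000L^3)$ and hard mass $0.9$.*

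### 4.2 From layered distributions to hard training sets

Fix a layered distribution $\mu$ and an integer $\Delta$ with $2\le\Delta<g^{L-1}/k$. Put
$$N=\Delta^2,\qquad n=\lceil1000\,m\,\Delta^{1+2/k}\rceil.$$

A random *table* is generated as follows. Draw uniform hidden signs $\sigma_{i,j}$ for $i\in[m]$ and $j\in[n]$. For each row $t=0,\dots,N-1$, independently draw a uniform label $y_t$, uniform indices $j_{t,1},\dots,j_{t,m}\in[n]$, and $\xi_t\sim\mu$. Row $t$ is the example $(x_t,y_t)$, where
$$x_t=\big((j_{t,i},s_{t,i})\big)_{i\in[m]},\qquad s_{t,i}=y_t\,\xi_{t,i}\,\sigma_{i,j_{t,i}}.\tag{2}$$

**Claim 12.** *A quantum algorithm that receives $x_0$ and makes at most $\Delta/2$ queries to rows $1,\dots,N-1$ mispredicts $y_0$ with probability at least $0.49\rho$.*

For a string $z$ and a vector $u$ of the same length with entries in $[R]$, let $\mathrm{enc}(z,u)$ be the array with $R$ columns that has $z_t$ at position $(t,u_t)$ and blanks elsewhere.

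**Claim 13.** *Suppose a $q$-query algorithm accepts $\mathrm{enc}(z,u)$ with a probability $\mathrm{acc}(z)$ that does not depend on $u$. For every $\delta>0$, some algorithm with $O_\delta(q/\sqrt R)$ queries accepts each $z$ with probability within $\delta$ of $\mathrm{acc}(z)$.*

**Theorem 14 (General lower bound).** *Let $\mu$ and $\Delta$ be as above. If $\gamma\le\theta/2$, $m\le\gamma^{-2}$ and $C\ge4000\,m\,\Delta^{1+2/k}$, then*
$$q_{0.4\rho}(C,\gamma)=\Omega_\rho\Big(\sqrt{C/m}\;\Delta^{1/2-1/k}\Big).$$

**Proof.** Let $R=\lfloor C/2n\rfloor\ge1$ and draw $R$ independent tables. Tag every coordinate of a point with the number of its table. The domain is $([R]\times[n]\times\{\pm1\})^m$, and the pool consists of the $m$ coordinate projections, each with at most $C$ cells. Let $D$ be the law of a uniformly random one of the $NR$ rows.

Give the cell $(r,j,s)$ of partition $i$ the label $s\sigma_{i,j}$, using the signs of table $r$. By (2), the product of this label and an example's true label is $\xi_i$. By condition 1, under any reweighting of the rows some $\xi_i$ has mean at least $\theta$. So $D$ is always $\gamma$-weakly learnable.

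Suppose a predictor has error at most $0.4\rho$ and makes $q\le c\Delta\sqrt R$ queries, where $c\le0.02\rho$. Average over the tables. By symmetry, we may take the test example to be row $0$ of a uniformly random table $r$.

*Removing the test row.* Draw the training entries uniformly from the other $NR-1$ rows. Replacing each entry independently by the test row with probability $1/(NR)$ restores the law $D^M$. By Theorem 16, removing the test row raises the error by at most $2q/\sqrt{NR}\le0.04\rho$.

*Simulating the training set.* Let $z$ list rows $1,\dots,N-1$ of table $r$. Given $x_0$ and access to $\mathrm{enc}(z,u)$, choose $r$ and generate the other tables privately. Assign to each training position an independent uniform pair
$$(t,v)\in\big(\{0,\dots,N-1\}\times[R]\big)\setminus\{(0,1)\}.$$
If $t\ge1$ and entry $(t,v)$ of the array is not blank, the position holds that entry. Otherwise it holds a uniform row of the other tables, chosen independently in advance.

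Whatever $u$ is, the positions are independent and uniform on the $NR-1$ non-test rows. Each training-set query costs two queries to the array.

*Conclusion.* Apply Claim 13 for each $x_0$, with $\delta=0.04\rho$. This gives an algorithm that makes $O_\rho(c\Delta)$ queries to $z$ and mispredicts $y_0$ with probability at most $0.48\rho$. If $c$ is small enough in terms of $\rho$, this contradicts Claim 12. Hence $q=\Omega_\rho(\Delta\sqrt R)$, and $R\ge C/4n$ gives the stated bound. ∎

### 4.3 Choice of parameters

**Proof of Theorem 2.** Use Claim 10 with
$$k=\lceil8/\eta\rceil,\qquad L=\lceil16/\eta\rceil+2,\qquad B=2\lceil C^{\eta/16}\rceil,$$
and set $\varepsilon=0.4K_0^{-L}$. Then $m=O(C^{\eta/2})$ and $\theta=\Omega(C^{-\eta/4})$, with constants depending only on $\eta$. So for large $C$ the edge $\gamma=C^{-\eta}$ meets the conditions of Theorem 14, and also $g^{L-1}/k>C$.

Take $\Delta=\lfloor(C/4000m)^{k/(k+2)}\rfloor$. The lower bound is
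$$\Omega\big((C/m)^{k/(k+2)}\big)=\Omega\big(C^{(1-\eta/2)(1-\eta/4)}\big),$$
which exceeds $C^{1-\eta}$ for large $C$. To rule out a bound $f(\varepsilon)C^\alpha\gamma^{-p}$, choose $\eta$ with $\alpha+p\eta<1-\eta$. ∎

**Proof of Theorem 3.** Choose $k\in(2,3)$ with $k/(k+2)>\alpha$, and use Claim 11, for which $g=2/(k-1)>1$ and $0.4\rho>1/3$. Put
$$m_L=5000L^4,\qquad\Delta_L=\lceil g^{L-1}/k\rceil-1,\qquad C_L=4000\,m_L\Delta_L^{1+2/k}.$$
Let $L$ be the largest integer with $10^4L^3\le1/\gamma$ and $C_L\le C$. It is large when $C$ and $1/\gamma$ are. Theorem 14 gives
$$q_{1/3}(C,\gamma)=\Omega\big(\sqrt{C/m_L}\;\Delta_L^{1/2-1/k}\big)\ge\sqrt C\,2^{\Omega(L)}.$$

If $L+1$ violates the first constraint, then $L=\Omega(\gamma^{-1/3})$, which gives the first term of the minimum. Otherwise $C<C_{L+1}=O(C_L)$, so $\Delta_L=\Omega((C/m_L)^{k/(k+2)})$ and the bound is $\Omega((C/m_L)^{k/(k+2)})$. Since $L=O(\log C)$, this exceeds $C^\alpha$ for large $C$. ∎

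## 5 Conclusions

A quantum booster can classify a point without rating every cell, and this saves a square root in $C$. No polynomial saving is compatible with a polynomial dependence on $1/\gamma$. In that regime the linear factor in QRealBoost is essentially optimal, even for a single prediction.

Two gaps remain. At error $1/3$, the logarithm of the coefficient of $\sqrt C$ lies between $\Omega(\gamma^{-1/3})$ and $O(\gamma^{-2})$, and we have not determined its order. Also, the error in Theorem 2 decreases with $\eta$. At error $1/3$ we rule out only exponents below $3/5$ for boosters polynomial in $1/\gamma$.

## A Proofs

### A.1 Quantum subroutines and lower-bound tools

**Theorem 15 (Search [20]).** *Given a nonempty marked set $A\subseteq[M]$ of unknown size, a quantum algorithm returns a uniformly random element of $A$ with $O(\sqrt{M/|A|})$ queries in expectation.*

**Theorem 16 (Hybrid argument [21]).** *Let $S$ be a fixed string and $S'$ a random string with $\Pr[S'_i\ne S_i]\le p$ for every $i$. The acceptance probabilities of a $q$-query algorithm on $S$ and on $S'$ differ by at most $2q\sqrt p$ in expectation.*

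**Theorem 17 (Polynomial method [22]).** *The acceptance probability of a $q$-query algorithm is a sum of functions that each depend on at most $2q$ input entries.*

**Theorem 18 (Adversary bound [23, 24]).** *A nonconstant partial Boolean-valued function $F$ of strings over a finite alphabet has bounded-error quantum query complexity $\Theta(\mathrm{Adv}(F))$, with absolute constants. Here*
$$\mathrm{Adv}(F)=\max_\Gamma\frac{\|\Gamma\|}{\max_t\|\Gamma\circ\mathrm{Diff}_t\|},\qquad \mathrm{Diff}_t[z,z']=\mathbf 1[z_t\ne z'_t],$$
*where $\circ$ is the entrywise product and $\Gamma$ ranges over nonzero real symmetric matrices that vanish where $F(z)=F(z')$.*

### A.2 Proof of Claim 6 (sampling is exact)

We use induction on $t$, starting from Theorem 15. Suppose a trial of $\mathrm{Sample}_{t+1}(A)$ proposes an example with label $y$ in cell $j$ of $h_t$. Each call in step 2 returns the label $y$ with probability $(1+yb_{j,t})/2$. The number of calls that do so is therefore Poisson with this mean, and it is zero with probability $e^{-1/2}e^{-y\beta_{j,t}}$. This is proportional to $D^{t+1}_i/D^t_i$, so the accepted example has the claimed law.

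For later use, a trial returns with probability
$$e^{-1/2}Z_t\,D^{t+1}(A)/D^t(A).\tag{3}$$
∎

### A.3 Proof of Claim 7 (training error)

Since $|\beta_{j,t}|\le1/2$, we have $Z_t\ge e^{-1/2}$. For $|b|\le1$ we have $\cosh(b/2)\le1+b^2/6$ and $b\sinh(b/2)\ge b^2/2$. Hence
$$Z_t=\sum_jW^{j,t}\Big(\cosh\frac{b_{j,t}}2-b_{j,t}\sinh\frac{b_{j,t}}2\Big)\le1-\frac{\Phi_t(h_t)}3.$$

Let $F(x)=\sum_t\beta_{h_t(x),t}$, and let $\hat F(x)$ be the sum of the $T^2$ sampled labels divided by $2T$. Then $\hat F(x)$ has mean $F(x)$. Its terms are independent and each lies in an interval of length $1/T$. By Hoeffding's lemma,
$$\Pr[y_i\hat F(x_i)\le0]\le\mathbb E\,e^{-y_i\hat F(x_i)}\le e^{1/8}e^{-y_iF(x_i)}.$$
Unrolling (1) gives $\frac1M\sum_ie^{-y_iF(x_i)}=\prod_tZ_t$. ∎

### A.4 Proof of Claim 8 (cost of sampling)

Let $\kappa_t$ be the maximum of the sum in the claim over all partitions with at most $C$ cells. By Theorem 15 and the inequality $\sum_A\sqrt{D^1(A)}\le\sqrt C$, we have $\kappa_1=O(\sqrt C)$.

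Trials are independent and identically distributed. By Wald's identity, the expected cost is that of one trial divided by (3). Since $Z_t\ge e^{-1/2}$,
$$D^{t+1}(A)\,\mathrm{cost}_{t+1}(A)\le e\Big(D^t(A)\,\mathrm{cost}_t(A)+\sum_{i\in A}D^t_i\,\mathrm{cost}_t(h_t[x_i])\Big).$$
Summed over $A$, each of the two terms in parentheses is at most $\kappa_t$. So $\kappa_{t+1}\le2e\,\kappa_t$. ∎

### A.5 A template for layered distributions

Every level has $d$ coordinates, with $d$ even. We specify the level sums $Y_1,\dots,Y_L$. Given these, the levels are independent and uniform among strings with the given sums.

The sums are generated in order, and level 1 is *active*.

- An active level $\ell$ draws $Y_\ell$ from a law $\nu_\ell$ on nonnegative values. Here $\nu_1=\dots=\nu_{L-1}=\nu$, and $\nu_L$ has no mass at $0$.
- If an active level draws $0$, the next level is active.
- Otherwise the next level draws from a *reply* law that depends on $Y_\ell$. All later levels are *idle* and draw independently from a law $\pi$.

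Condition 3 holds with $\mathcal E=\{Y_1=\dots=Y_{L-1}=0\}$ and $\rho=\nu(0)^{L-1}$.

By symmetrization, the product of $r$ coordinates of one level has conditional mean $f_r(Y_\ell)$, where $f_r$ is a polynomial of degree at most $r$. For $r\ge1$, it has mean zero when the coordinates are uniform.

Let $\mathrm{top}(P)=\ell\ge2$, $r=|P_\ell|$ and $r'=|P_{\ell-1}|$. Given $Y_1,\dots,Y_{\ell-2}$, either level $\ell$ is idle or level $\ell-1$ is active. Therefore $\hat\mu(P)=0$ provided that
$$\mathbb E_\pi f_r=0\quad\text{and}\quad\mathbb E\big[f_{r'}(Y_{\ell-1})f_r(Y_\ell)\,\big|\,\text{level }\ell-1\text{ is active}\big]=0.\tag{4}$$

### A.6 Proof of Claim 10 (high-order layers)

Let $d=B^8$. We express all laws and polynomials in the variable $X=Y/B^4$. Its attainable values form a grid of spacing $2/B^4$ that contains $j^4$ for $j=0,\dots,B$.

**Active laws.** For $j\in[B]$ let
$$\psi_j=-\prod_{i\in[B]\setminus\{j\}}\frac{i^4}{i^4-j^4}.$$
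Lagrange interpolation gives
$$f(0)+\sum_j\psi_jf(j^4)=0\qquad\text{whenever }\deg f<B.\tag{5}$$
These coefficients decay exponentially, uniformly in $B$:
$$|\psi_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le\frac{2(B!)^2}{(B-j)!\,(B+j)!}\cdot2^{-(j-1)}\le2^{2-j}.$$
Together with (5) for $f=1$, this shows that $\Psi=\sum_j|\psi_j|$ lies in $[1,4]$.

For a constant $\tau\le1/2$ chosen below, set
$$\nu(0)=\tau,\qquad\nu(j^4)=(1-\tau)|\psi_j|/\Psi.$$
Let $\nu_L$ be the point mass at $1$. Each moment of these laws is bounded independently of $B$ and $\tau$.

**Idle law.** Round the $k$ Gauss–Hermite nodes to the grid. Call the results $a_1,\dots,a_k$, and let $\Lambda_1,\dots,\Lambda_k$ be their Lagrange basis polynomials. Let $\omega_i$ be the mean of $\Lambda_i(X)$ under uniform coordinates, so that $\sum_i\omega_i=1$.

As $B\to\infty$, the nodes converge and the moments of $X$ converge to the Gaussian moments. Thus $\omega_i$ converges to the corresponding quadrature weight, which is positive. So there is a $K\ge1$, depending only on $k$, such that for all large $B$
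$$|a_i|\le K,\qquad\omega_i\ge1/K,\qquad|\mathbb E_{\nu_\ell}\Lambda_i|\le K.$$
Put $\pi(a_i)=\omega_i$. This law agrees with uniform coordinates on polynomials of degree below $k$, so $\mathbb E_\pi f_r=0$ for $1\le r<k$.

**Reply laws.** Set $\tau=1/(16K^2)$ and $\lambda_j=\tau\psi_j/\nu(j^4)$, so that $|\lambda_j|\le8\tau=1/(2K^2)$. Level $\ell$ replies to the value $j^4$ by choosing $a_i$ with probability
$$\omega_i+\lambda_j\big(\mathbb E_{\nu_\ell}\Lambda_i-\omega_i\big).$$
These numbers sum to $1$ and are at least $1/K-(K+1)/(2K^2)\ge0$.

For $1\le r<k$, the mean of $f_r$ under this reply is $\lambda_j\mathbb E_{\nu_\ell}f_r$. The second expectation in (4) therefore equals
$$\tau\,\mathbb E_{\nu_\ell}[f_r]\Big(f_{r'}(0)+\sum_j\psi_jf_{r'}(j^4)\Big),$$
which vanishes for $r'<B$ by (5). So $\hat\mu(P)\ne0$ requires $|P_\ell|\ge k$ or $|P_{\ell-1}|\ge B$. This gives condition 2 with $g=B/k$.

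**Margin.** Give each coordinate of level $\ell$ the weight $w_\ell=(2K+1)^{-\ell}$. The first nonzero level has $X\ge1$, and every later level has $|X|\le K$. Since $K\sum_{i\ge1}(2K+1)^{-i}=1/2$, we get $\sum_\ell w_\ell Y_\ell\ge B^4w_L/2$. The total weight is at most $B^8/2$, so the margin is at least $w_LB^{-4}$. The hard mass is $\tau^{L-1}$. Take $K_0=16K^2$. ∎

### A.7 Proof of Claim 11 (pairwise layers)

Let
$$d=5000L^3,\qquad a=100L^2,\qquad p=\frac1{20L},$$
so that $pa^2=d/10$ and $a/d<p$.

**Laws with two given moments.** Let $u<d$ and $v\ge1$, and suppose that $z_0=u-v/(d-u)-2$ is at least $-d$. Then some law on the even integers of $[z_0,d]$ has mean $u$ and variance $v$.

To see this, pick an even $z\in[z_0,z_0+2]$. The law on $\{z,d\}$ with mean $u$ has variance $(u-z)(d-u)\ge v$. The law with mean $u$ on the even integers adjacent to $u$ has variance at most $1$. A suitable mixture of the two has variance $v$.

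**Active and idle laws.** Put
$$\nu(a)=p,\qquad\nu(d)=\frac1{4d},\qquad\nu(0)=1-p-\frac1{4d}.$$
This law has mean $V=5L+1/4$ and second moment $0.35d$. By the fact above, choose $\nu_L$ with the same two moments, supported on values at least $V-3\ge2L$. Choose $\pi$ with mean $0$ and variance $d$, supported on values at least $-3$.

**Reply laws.** Let $\zeta=\nu(0)/(1-a/d)\in(0,1]$. The reply to $d$ is supported on $\{0,d\}$ and has mean $4\zeta Va\le2100L^3<d$. The reply to $a$ has mean $u=-\zeta V/p\in[-a-5L,0]$ and a variance $v$ chosen below.

Given that level $\ell-1$ is active,
$$\mathbb E[Y_\ell]=\nu(0)V-\zeta V+\zeta Va/d=0,\qquad\mathbb E[Y_{\ell-1}Y_\ell]=-\zeta Va+\zeta Va=0.$$
Also, $\mathbb E[Y_\ell^2]$ equals $pv$ plus nonnegative terms, independent of $v$, whose sum is at most
$$0.35d+p(a+5L)^2+d/4\le0.72d.$$
So some $v\in[0.28d/p,\ d/p]$ makes $\mathbb E[Y_\ell^2]=d$. By the fact above, the reply to $a$ can be supported on values at least $u-1/p-2\ge-a-27L$.

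We have $f_1=Y/d$ and $f_2=(Y^2-d)/(d^2-d)$. Hence (4) holds whenever $r\ge1$ and $r+r'\le2$. If instead $r\ge1$ and $r+r'\ge3$, then $r+r'/g\ge1+2/g=k$. This proves condition 2.

**Margin and hard mass.** Give each coordinate of level $\ell$ the weight $w_\ell=2L-\ell$. If the first nonzero level is $\ell<L$, the weighted sum is at least
$$w_\ell a-w_{\ell+1}(a+27L)-6L^2\ge a-60L^2=40L^2.$$
If it is level $L$, the sum is at least $2L^2$. The total weight is at most $2L^2d$, so the margin is at least $1/d$. Finally, $\nu(0)^{L-1}\ge1-L\big(p+\frac1{4d}\big)\ge0.9$. ∎

### A.8 Proof of Claim 12 (few rows do not reveal the label)

**Expansion.** Let $G$ be a set of $u$ rows other than row $0$. Reveal the indices of row $0$, and then the $mu$ indices of the rows in $G$, one at a time. Call an index a *repeat* if it equals an earlier index in the same coordinate. Each index is a repeat with conditional probability at most $u/n$.

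Call the table *expanding* if every $G$ with $|G|\le\Delta$ has at most $k|G|/2$ repeats. For $1\le u\le\Delta$, put $v=\lceil ku/2\rceil\ge u$. The probability that some $G$ of size $u$ has at least $v$ repeats is at most
$$\binom Nu\binom{mu}{v}\Big(\frac un\Big)^v\le\Big[\frac{eN}u\Big(\frac{emu}n\Big)^{k/2}\Big]^u\le\Big(\frac{e^2}{1000}\Big)^u.$$
The last step uses $(emu/n)^{k/2}\le(e/1000)\,u/\Delta^2$, which follows from the choice of $n$ and $k\ge2$. Summing over $u$, the table is expanding with probability at least $0.99$.

**Reduction to monomials.** Fix expanding indices and the labels $y_1,\dots,y_{N-1}$, and condition on $\mathcal E$ for $\xi_0$. By Theorem 17, the probability that the algorithm outputs $+1$ is a linear combination of monomials
$$\chi=\prod_{i\in P^0}s_{0,i}\ \prod_{t\in G}\ \prod_{i\in P^t}(y_ts_{t,i}),$$
where $|G|\le\Delta$ and the sets $P^t\subseteq[m]$ are nonempty for $t\in G$. We show that $\mathbb E[y_0\chi]=0$ for each of them.

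By (2) and independence, $\mathbb E[y_0\chi]$ equals
$$\mathbb E\big[y_0^{|P^0|+1}\big]\cdot\mathbb E\Big[\prod_{i\in P^0}\xi_{0,i}\,\Big|\,\mathcal E\Big]\cdot\prod_{t\in G}\hat\mu(P^t)\cdot\mathbb E\prod_{t\in G\cup\{0\}}\prod_{i\in P^t}\sigma_{i,j_{t,i}}.$$
Suppose this is nonzero. The first factor makes $|P^0|$ odd. By condition 3, the second factor then forces $P^0$ to meet level $L$. The third gives $\hat\mu(P^t)\ne0$ for all $t\in G$. The fourth shows that every hidden sign occurring in the product occurs at least twice.

**Counting by levels.** Let $\ell(i)$ be the level of coordinate $i$. Let $I_\ell$ count the pairs $(t,i)$ with $t\in G\cup\{0\}$, $i\in P^t$ and $\ell(i)\ge\ell$. These pairs all come from row $0$ or from
$$G_\ell=\{t\in G:\mathrm{top}(P^t)\ge\ell\}.$$
A sign that occurs $r\ge2$ times accounts for at least $r-1\ge r/2$ repeats. Expansion therefore gives $I_\ell\le k|G_\ell|$.

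Add these inequalities, with multiplier $g$ for $\ell=1$ and $g^\ell-g^{\ell-1}$ for $\ell\ge2$:
$$\sum_{i\in P^0}g^{\ell(i)}+\sum_{t\in G}\sum_{i\in P^t}g^{\ell(i)}\le k\sum_{t\in G}g^{\mathrm{top}(P^t)}.$$
By condition 2, a row with $\mathrm{top}(P^t)\ge2$ contributes at least as much to the left side as to the right. Every other row contributes $kg$ to the right side. The first sum is at least $g^L$. Hence $g^L\le kg|G|\le kg\Delta$, contradicting $\Delta<g^{L-1}/k$.

Under our conditioning the output is thus uncorrelated with the uniform label $y_0$, so the error is exactly $1/2$. Expansion and $\mathcal E$ are independent, so the overall error is at least $0.99\rho/2\ge0.49\rho$. ∎

### A.9 Proof of Claim 13 (the cost of search)

**Composition.** Following [19], we first show that
$$\mathrm{Adv}(F')\ge\sqrt{R/2}\;\mathrm{Adv}(F),\qquad\text{where }F'(\mathrm{enc}(z,u))=F(z).$$
Let $\Gamma$ be optimal for $F$. Let $\Pi_0$ be the $R\times R$ matrix with all entries $1/R$, and let $\Pi_1=I-\Pi_0$. Define $\Gamma'$ to have $(z,z')$ block
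$$\Gamma[z,z']\bigotimes_t\big(\Pi_0+\mathbf 1[z_t=z'_t]\,\Pi_1\big).$$

Expanding in the orthogonal projections $\Pi_0,\Pi_1$ shows that $\Gamma'$ is a direct sum of copies of the matrices $\Gamma\circ\mathrm{Eq}_J$. Here $\mathrm{Eq}_J[z,z']$ indicates that $z$ and $z'$ agree on the set of positions $J$. Entrywise multiplication by $\mathrm{Eq}_J$ keeps only diagonal blocks, so it does not increase the norm. Since $J=\emptyset$ occurs, $\|\Gamma'\|=\|\Gamma\|$.

Now consider a query at $(t,v)$. If $z_t=z'_t$, the $t$-th factor is the identity, so only pairs with $u_t=u'_t$ occur and their encodings agree at $(t,v)$. If $z_t\ne z'_t$, the encodings differ there exactly when $v\in\{u_t,u'_t\}$. The $t$-th factor then becomes $\Pi_0$ restricted to row $v$ and column $v$, which has norm at most $\sqrt{2/R}$. Expanding the other factors as before gives
$$\|\Gamma'\circ\mathrm{Diff}_{(t,v)}\|\le\sqrt{2/R}\;\|\Gamma\circ\mathrm{Diff}_t\|,$$
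which proves the inequality.

**From functions to acceptance probabilities.** For $\tau\in[0,1]$, define $F_\tau(z)=1$ if $\mathrm{acc}(z)\ge\tau+\delta/4$, and $F_\tau(z)=0$ if $\mathrm{acc}(z)\le\tau-\delta/4$. Leave it undefined otherwise.

Repeating the given algorithm $O(\delta^{-2})$ times computes $F'_\tau$ with bounded error. By the composition inequality and Theorem 18, $F_\tau$ can be computed with error $\delta/2$ using $O_\delta(q/\sqrt R)$ queries. A constant $F_\tau$ needs none.

Run this algorithm for a uniformly random $\tau$. On input $z$, its output differs from $\mathbf 1[\mathrm{acc}(z)\ge\tau]$ with probability at most $\delta$. That indicator has mean $\mathrm{acc}(z)$, which proves the claim. ∎
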